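\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Spectral Bias of Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent trains the smooth components of a ReLU network much faster than the oscillatory ones. Hong, Siegel, Tan and Xu explained this in one dimension by showing that the $j$-th largest eigenvalue of the mass matrix of $n$ equally spaced ReLU neurons has order $n/j^4$. We prove this theorem for all $1\le j\le n$ using only the min-max principle and the Cauchy--Schwarz inequality. For the upper bound, two linear conditions confine a group of neurons to its own interval. For the lower bound, a second difference turns each neuron into a Hat function of any width we choose. Each bound takes one paragraph, no matrix is computed or diagonalized, and no eigenvalue needs separate treatment.
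\end{abstract}

\section{Introduction}

Neural networks tend to fit the low frequencies of a target early in training and the high frequencies late. This behavior is known as the spectral bias or frequency principle \cite{rahaman,xu}. Hong, Siegel, Tan and Xu \cite{hong} gave a quantitative account of it, valid at every width $n$, for shallow networks on $[0,1]$ with fixed and equally spaced knots. Their main theorem determines, up to absolute constants, every eigenvalue of the ReLU mass matrix. In particular, the condition number has order $n^4$, whereas it stays bounded for the Hat activation function.

In this work, we give a simpler proof of that theorem. The original argument compares the mass matrix, in several stages, with a matrix whose spectrum is known in closed form. We instead estimate the $L^2$ norm of the network directly. To bound the $j$-th eigenvalue we cut $[0,1]$ into cells of length about $1/j$. A cell contains about $n/j$ knots, and the corresponding neurons have size about $1/j$ on it. The order of the eigenvalue is the product of the number of knots, the squared size and the length,
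\[
 \frac nj\cdot\frac1{j^2}\cdot\frac1j=\frac{n}{j^4}.
\]
The proof consists of two ways of making the cells independent of one another, one for each inequality.

\medskip
\noindent\textbf{Contributions}
\begin{enumerate}
 \item We prove the main theorem of \cite{hong}, stated below as Theorem \ref{thm-relu}, for every width and every eigenvalue and with explicit constants. The entire proof is Appendix \ref{app-relu}.
 \item We recover the two companion results of \cite{hong}, on Hat networks and on the oscillation of the eigenfunctions, in a few lines each.
 \item We show that the same proof applies to quasi-uniform knots and to powers of the ReLU.
\end{enumerate}

\section{Related Work}

The proof in \cite{hong} passes to the finite element basis and treats the resulting pentadiagonal matrix as a rank two perturbation of a squared discrete Laplacian. A discrete counterpart appeared earlier in quantization theory. G\"unt\"urk, Powell, Saab and Y{\i}lmaz \cite[Proposition 3.1]{gunturk} showed, by a Toeplitz matrix argument of the same kind, that the $j$-th singular value of $D^{-r}$ has order $(n/j)^r$, where $D$ is the $n\times n$ first difference matrix. The case $r=2$ gives Theorem \ref{thm-relu}, up to the values of the constants, after a comparison of discrete and continuous norms. This perturbation method is the simplest earlier route to the full theorem that we know, and we compare it with ours in Section \ref{sec-discussion}.

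Later work has aimed at greater generality. Zhang, Zhao, Zhong and Zhou \cite{zhang} find the spectrum of the limiting integral operator by solving a fourth order differential equation. Their passage back to finite width has an additive error, so it determines the leading eigenvalues and gives a condition number $\Omega(n^3)$ for nearly uniform knots. Two-sided estimates of all eigenvalues, in any dimension and for powers of the ReLU, are proved on spheres in \cite{liu-sphere}. For neurons multiplied by a smooth cutoff on a bounded domain they are proved in \cite{liu-domain}, using dyadic Fourier estimates.

The ideas behind our proof are classical. Estimating eigenvalues by subdividing the domain, and by using trial functions with disjoint supports, goes back to Weyl and Courant \cite[Chapter VI]{courant}. Our upper bound is an elementary instance of the piecewise polynomial method of Birman and Solomyak \cite{bs67,bs77}; see \cite{kn} for a recent use of that method, and \cite{utreras} for the related eigenvalue problem of smoothing splines. The representation of B-splines as finite differences of truncated powers appears in Schoenberg's work \cite{schoenberg}. With step $1/n$ it is the change of basis used in \cite{hong}. Our lower bound comes from choosing the step according to the eigenvalue being estimated. No eigenvalue estimate from any of these works is used.

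\section{Spectral Analysis of Shallow Networks}

\subsection{Preliminaries}

Let $x_+=\max(x,0)$ denote the ReLU, and let
\begin{equation}\label{eq-hat}
 {\rm Hat}(x)=x_+-2(x-1)_++(x-2)_+ .
\end{equation}
This function vanishes outside $[0,2]$, where its graph is a triangle of height and area $1$. Given an activation function $\sigma$ and weights $a\in\mathbb R^n$, we consider the network
\begin{equation}\label{eq-network}
 f_a(x)=\sum_{i=0}^{n-1}a_i\,\sigma(x-b_i)
\end{equation}
with knots $b_i=i/n$. We write $\|\cdot\|$ for the norm of $L^2([0,1])$ and $|\cdot|$ for the Euclidean norm. The mass matrix $M_\sigma$ is the Gram matrix of the $n$ neurons in $L^2([0,1])$, so that
\begin{equation}\label{eq-form}
 a^TM_\sigma a=\|f_a\|^2 .
\end{equation}
Its eigenvalues are denoted by $\lambda_1\ge\cdots\ge\lambda_n$. The notation $A\sim B$ means that $A/B$ lies between two positive constants independent of $n$ and $j$. We use the min-max principle in the following form.

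\begin{lemma}\label{lem-minmax}
If $\|f_a\|^2\le C|a|^2$ on a subspace defined by at most $j-1$ linear equations, then $\lambda_j\le C$. If $\|f_a\|^2\ge c|a|^2$ on a subspace of dimension $j$, then $\lambda_j\ge c$.
\end{lemma}

Indeed, by counting dimensions, the first subspace contains a nonzero combination of the first $j$ eigenvectors, and the second contains a nonzero combination of the last $n-j+1$.

\subsection{Eigenvalues in 1D for ReLU and Hat Networks}

Theorems \ref{thm-relu} and \ref{thm-hat} correspond to Theorems 1 and 2 of \cite{hong}. The first is the main result and is proved in Appendix \ref{app-relu}. The second is a standard finite element estimate, whose proof we recall in Appendix \ref{app-companion}.

\begin{theorem}\label{thm-relu}
For $\sigma(x)=x_+$ and all $1\le j\le n$,
\begin{equation}\label{eq-main}
 2^{-17}\,\frac{n}{j^4}\le\lambda_j\le 2^{5}\,\frac{n}{j^4}.
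\end{equation}
In particular,
\begin{equation}\label{eq-ratio}
 \frac{\lambda_j}{\lambda_n}\sim\frac{n^4}{j^4}
 \qquad\text{and}\qquad
 \frac{\lambda_1}{\lambda_j}\sim j^4 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm-hat}
For $\sigma(x)={\rm Hat}(nx)$, all eigenvalues of $M_\sigma$ lie in $[\frac1{6n},\frac1n]$. In particular, $\lambda_1/\lambda_j\le6$.
\end{theorem}

We follow the indexing of the appendix of \cite{hong}, where the theorem is proved, and \eqref{eq-main} is also the form in which it is quoted in \cite[Section 2.1]{liu-domain}. The main text of \cite{hong} differs by two slips of indexing. First, it lists the eigenvalues in increasing order and gives $n^4/j^4$ as the order of the ratio of the largest to the $j$-th smallest. By \eqref{eq-ratio} that ratio has order $(n+1-j)^4$. The two expressions agree at $j=1$ and $j=n$ but not near $j=n/2$, so the statement must be read as in \eqref{eq-ratio}. Second, it places the knots at $1/n,\dots,n/n$, which makes the last neuron vanish on $[0,1]$. Deleting that neuron leaves $(1-1/n)^3$ times our matrix of width $n-1$, so Theorem \ref{thm-relu} covers this choice as well.

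\subsection{Eigenfunctions of ReLU Networks}

Let $\sigma$ be the ReLU, and let $\phi_j=f_a$, where $a$ is a unit eigenvector for $\lambda_j$. We measure the oscillation of $\phi_j$ by the second difference quotient
\[
 \mathcal Dv(x)=n^2\big(v(x+\tfrac1n)-2v(x)+v(x-\tfrac1n)\big).
\]
The next result, also proved in Appendix \ref{app-companion}, says that $\phi_j$ has frequency of order $j$ in this sense.

\begin{theorem}\label{thm-eigenfunction}
For all $1\le j\le n$,
\begin{equation}
 \frac{\frac1n\sum_{i=0}^{n-1}\big(\mathcal D\phi_j(b_i)\big)^2}{\|\phi_j\|^2}=\frac n{\lambda_j}\sim j^4 .
\end{equation}
\end{theorem}

This is the eigenfunction estimate in the form established in \cite[Theorem 7]{hong}. (Theorem 4 of that paper, which summarizes it, prints a first derivative in place of the second difference.)

\subsection{Quasi-Uniform Knots and Powers of the ReLU}

Since the proof of Theorem \ref{thm-relu} needs no closed form spectrum, it does not depend on equal spacing. Appendix \ref{app-general} gives the changes needed for the following extension, whose exponent agrees with that of \cite{liu-sphere,liu-domain} in dimension one.

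\begin{theorem}\label{thm-general}
Let $\sigma(x)=x_+^p$ for an integer $p\ge1$, and let $0<\gamma\le1$. In \eqref{eq-network} take any knots $0\le b_0<\dots<b_{n-1}<b_n:=1$ such that $\gamma/n\le b_{i+1}-b_i\le1/(\gamma n)$ for $0\le i<n$. Then $\lambda_j\sim n/j^{2p+2}$ for all $1\le j\le n$, with constants depending only on $p$ and $\gamma$.
\end{theorem}

\subsection{Discussion}\label{sec-discussion}

The loss $\frac12\|u-f_a\|^2$ for a target $u$ has Hessian $M_\sigma$. A gradient step of size $1/\lambda_1$ therefore multiplies the $j$-th eigencomponent of the error by $1-\lambda_j/\lambda_1$. By Theorems \ref{thm-relu} and \ref{thm-eigenfunction}, a ReLU network needs on the order of $j^4$ steps to halve the component of frequency $j$. By Theorem \ref{thm-hat}, a Hat network halves every component in a bounded number of steps. This is the explanation of the spectral bias given in \cite{hong}.

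The original proof of Theorem \ref{thm-relu} has the following steps.
\begin{enumerate}
 \item The mass matrix is written, up to scaling, as $C^{-1}M_\Phi C^{-T}$, where $C$ is a second difference matrix and $M_\Phi$ is the Hat mass matrix.
 \item The spectrum of $M_\Phi$ is bounded by Gershgorin's theorem.
 \item The min-max principle reduces the problem to the eigenvalues of $CC^T$.
 \item A computation gives $CC^T=A^2+B$, with $A$ tridiagonal and $B$ of rank two.
 \item The eigenvalues of $A$ are quoted from \cite{yueh}.
 \item Weyl's inequalities interlace the spectra of $CC^T$ and $A^2$.
 \item Interlacing gives no positive lower bound for the smallest eigenvalue of $CC^T$, on which the condition number depends. It is estimated separately from the entries of $C^{-1}$.
\end{enumerate}
Of these ingredients we keep only the min-max principle, which we apply to two explicit subspaces of weights. The same two constructions serve for every $j$, including $j=1$ and $j=n$. The theorem concerns orders of magnitude, and we have not optimized the constants in \eqref{eq-main}. Interlacing gives better numerical values for them.

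\section{Conclusion}

We have derived the order of every eigenvalue of the one-dimensional ReLU mass matrix from two properties of the activation function: it is linear to the right of its knot and zero to the left, and its second differences are Hat functions. It would be interesting to know whether the higher dimensional estimates of \cite{liu-sphere,liu-domain} admit an equally direct proof.

\appendix

\section{Appendix}

\subsection{Proof of Theorem \ref{thm-relu}}\label{app-relu}

All cells and half cells below include their left endpoint and exclude their right endpoint.

\begin{proof}[Upper bound]
Cut $[0,1)$ into $q=\lceil j/2\rceil$ cells of length $1/q$. Each contains at most $\lceil n/q\rceil\le 2n/q$ knots. For every cell $I$ except the last, impose the two conditions
\[
 \sum_{b_i\in I}a_i=\sum_{b_i\in I}a_ib_i=0 .
\]
These are $2(q-1)\le j-1$ equations. They make the neurons with knots in $I$ cancel to the right of $I$, and these neurons already vanish to the left of $I$. Hence on any cell $I$ only its own neurons contribute, and Cauchy--Schwarz gives
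\[
 f_a(x)^2=\Big(\sum_{b_i\in I}a_i(x-b_i)_+\Big)^2\le\frac{2n}{q}\cdot\frac1{q^2}\sum_{b_i\in I}a_i^2,\qquad x\in I.
\]
Integrating over $I$ and summing over the cells, we get $\|f_a\|^2\le 2nq^{-4}|a|^2$. By Lemma \ref{lem-minmax}, $\lambda_j\le 2n/q^4\le 2^5n/j^4$.
\end{proof}

\begin{proof}[Lower bound]
Let $m=\lfloor n/j\rfloor\ge n/(2j)$ and $\delta=m/(4n)\ge1/(8j)$. The $j$ cells $I_k=[km/n,(k+1)m/n)$, $0\le k<j$, lie in $[0,1]$ and have length $4\delta$. The left half of each contains exactly $r=\lceil m/2\rceil\ge 2n\delta$ knots. For $c\in\mathbb R^j$, set $a_i=c_k$ if $b_i$ is in the left half of $I_k$, and set all other weights to zero. These vectors $a$ form a subspace of dimension $j$, and $|a|^2=r|c|^2$. By \eqref{eq-hat},
\[
 g(x):=f_a(x)-2f_a(x-\delta)+f_a(x-2\delta)=\sum_i a_i\,\delta\,{\rm Hat}\Big(\frac{x-b_i}{\delta}\Big).
\]
Since $f_a$ vanishes on $(-\infty,0]$, we have $\|g\|\le4\|f_a\|$. The $i$-th term of $g$ has integral $a_i\delta^2$ and is supported in $[b_i,b_i+2\delta]$, which lies in $I_k$ when $b_i$ is in the left half of $I_k$. Hence $\int_{I_k}g=r\delta^2c_k$, and Cauchy--Schwarz on each cell gives
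\[
 16\|f_a\|^2\ge\sum_k\int_{I_k}g^2\ge\sum_k\frac{(r\delta^2c_k)^2}{4\delta}=\frac{r\delta^3}{4}|a|^2\ge\frac{n\delta^4}{2}|a|^2 .
\]
By Lemma \ref{lem-minmax}, $\lambda_j\ge n\delta^4/32\ge2^{-17}n/j^4$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm-hat} and \ref{thm-eigenfunction}}\label{app-companion}

\begin{proof}[Proof of Theorem \ref{thm-hat}]
The Hat network $f_a$ is linear on each interval $[i/n,(i+1)/n]$, with $f_a(0)=0$ and $f_a((i+1)/n)=a_i$. If $s$ and $t$ are its values at the ends of such an interval, then the integral of $f_a^2$ over it is $(s^2+st+t^2)/(3n)$. This lies between $(s^2+t^2)/(6n)$ and $(s^2+t^2)/(2n)$. Each $a_i$ is an end value for one or two of the $n$ intervals, so $|a|^2/(6n)\le\|f_a\|^2\le|a|^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-eigenfunction}]
The slope of the ReLU network $f_a$ jumps by $a_i$ at $b_i$, so $\mathcal Df_a(b_i)=na_i$. The numerator is therefore $n|a|^2=n$, and the denominator is $\lambda_j$ by \eqref{eq-form}. Now apply Theorem \ref{thm-relu}.
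\end{proof}

\subsection{Proof of Theorem \ref{thm-general}}\label{app-general}

\begin{proof}
For the upper bound, cut $[0,1)$ into $q=\lceil j/(p+1)\rceil$ equal cells. Each contains at most $\lceil n/(\gamma q)\rceil\le2n/(\gamma q)$ knots. For every cell $I$ except the last, impose $\sum_{b_i\in I}a_ib_i^s=0$ for $s=0,\dots,p$. These are $(p+1)(q-1)\le j-1$ equations, and they make $\sum_{b_i\in I}a_i(x-b_i)^p$ vanish identically. Again only the neurons of a cell contribute on it, and each is at most $q^{-p}$ there. Cauchy--Schwarz and Lemma \ref{lem-minmax} give
\[
 \lambda_j\le\frac{2n}{\gamma q}\cdot\frac1{q^{2p}}\cdot\frac1q\le\frac{2(p+1)^{2p+2}}{\gamma}\,\frac{n}{j^{2p+2}} .
\]

For the lower bound, keep $m=\lfloor n/j\rfloor$ and $r=\lceil m/2\rceil$. The cells $I_k=[b_{km},b_{(k+1)m})$, $0\le k<j$, have length at most $2r/(\gamma n)$. For $c\in\mathbb R^j$, set $a_i=c_k$ when $km\le i<km+r$, and set all other weights to zero. Let
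\[
 \delta=\frac{\gamma m}{2(p+1)n}\ge\frac{\gamma}{4(p+1)j},\qquad \nabla v(x)=v(x)-v(x-\delta).
\]
The function $\nabla^{p+1}x_+^p$ vanishes outside $[0,(p+1)\delta]$, because $\nabla^{p+1}$ annihilates polynomials of degree $p$. Its integral is $p!\,\delta^{p+1}$, which is the value of its primitive $\nabla^{p+1}x_+^{p+1}/(p+1)$ for $x\ge(p+1)\delta$. If $km\le i<km+r$, then $b_{(k+1)m}-b_i>\gamma m/(2n)=(p+1)\delta$, so the translate of this function by $b_i$ is supported in $I_k$. Thus $g=\nabla^{p+1}f_a$ satisfies $\int_{I_k}g=r\,p!\,\delta^{p+1}c_k$, and $\|g\|\le2^{p+1}\|f_a\|$ as before. By Cauchy--Schwarz,
\[
 4^{p+1}\|f_a\|^2\ge\frac{\gamma n}{2r}\sum_k\big(r\,p!\,\delta^{p+1}c_k\big)^2=\frac{\gamma\,(p!)^2}{2}\,n\,\delta^{2p+2}|a|^2 .
\]
Lemma \ref{lem-minmax} and the lower bound on $\delta$ complete the proof.
\end{proof}

\end{document}
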